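# Spike Independence in Arbitrary Mean-Shift Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifting the means of a few subpopulations adds spikes to a sample spectrum. Li, Li and Yao showed that these spikes and the covariance spikes ignore each other asymptotically, provided that there are finitely many classes and that all share one spiked covariance. We keep their isotropic model for the shift directions and remove the assumptions on the data. For any data matrix in dimension $d$ and any $k$ classes, possibly chosen after seeing the data, a monotone scalar equation locates each contaminated singular value. The error is of order $\theta\sqrt{k/d}$, where $\theta$ is the largest shift strength. This rate is attained, and no spectral gap is needed. We deduce a necessary and sufficient condition for spike independence: the class averages of the leading principal scores must vanish. The condition holds for all mixtures of symmetric distributions with large classes, whatever their covariances and tails, and it can fail for centered i.i.d. data. In the original model, the limit formula extends to a growing number of classes exactly when the average squared shift is $o(d)$.

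## 1 Introduction

Data pooled from several sources often contain groups with displaced means. Principal Component Analysis (PCA) reports such displacements as leading components, next to the components of the covariance. Li, Li and Yao (2026), cited below as LLY, separate the two kinds by adding an artificial "knockoff" shift and observing which eigenvalues move. Their method rests on *spike independence* (LLY, Theorem 3.5): the outliers of the contaminated sample are asymptotically the union of the clean outliers and a second list generated by the shifts.

That theorem assumes a fixed number of classes, a common covariance $I+P$ with $P$ of fixed rank, and i.i.d. standardized entries. It gives no rate. Groups that differ in mean usually also differ in covariance and in higher moments, and LLY leave such mixtures open. We determine the effect of the shifts on the spectrum in that generality.

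**Problem Formulation.** Let $X\in\mathbb R^{d\times n}$ be the clean data. Let $\mathcal C_1,\dots,\mathcal C_k\subset[n]$ be disjoint nonempty classes, with indicator vectors $\gamma_a$, sizes $n_a$ and weights $\pi_a=n_a/n$. Class $a$ is shifted by $m_a=\rho_av_a$, where $\rho_a>0$ and $v_a$ is a random direction. We observe $\widetilde X=X+\sum_am_a\gamma_a^\top$. Put
$$\theta_a=\sqrt{\pi_a}\,\rho_a,\qquad \Theta=\operatorname{diag}(\theta_a),\qquad w_a=\gamma_a/\sqrt{n_a},$$
and let $V$ and $W$ have columns $v_a$ and $w_a$. Then
$$\widetilde Y:=\widetilde X/\sqrt n=Y+VB,\qquad Y:=X/\sqrt n,\qquad B:=\Theta W^\top,\qquad\theta:=\|B\|.\tag{1}$$
We write $\sigma_i$ and $\tilde\sigma_i$ for the singular values of $Y$ and $\widetilde Y$ in decreasing order. The contaminated sample eigenvalues are $\tilde\lambda_i=\tilde\sigma_i^2$.

Only the left factor $V$ of the perturbation is isotropic. The right factor $B$ is made of class labels, and in a heterogeneous mixture the labels are tied to the data. The spectra of $Y$ and $B$ therefore do not determine that of $\widetilde Y$ (Example 4.2).

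**Contribution.**

- **Arbitrary mixtures.** Theorem 3.4 locates every $\tilde\sigma_i$ for every $Y$ and $B$, with an explicit finite-sample error.
- **A criterion for spike independence.** Theorem 3.5 bounds the departure from spike independence from above and from below by the overlap between labels and principal scores.
- **Heterogeneous classes.** Theorem 3.6 proves spike independence for symmetric class distributions, without moment assumptions. It gives a separate outlier equation for each class and allows $o(n/\log^2n)$ balanced classes.
- **The exact range of the original formula.** Theorem 3.3 replaces the fixed number of classes in LLY by the necessary and sufficient condition $\sum_a\theta_a^2=o(d)$, still under four moments.

**Paper Organization.** Section 1.1 reviews earlier work and Section 2 constructs the predicted spectrum. Section 3 states the results, first for the spiked model and then for general data. Section 4 gives three examples that mark their limits, and Section 5 concludes. The proofs are in the appendices.

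### 1.1 Related Work

**Fixed rank.** The outliers of spiked covariance matrices were found by Baik and Silverstein (2006). Benaych-Georges and Nadakuditi (2012) treated additive perturbations with random singular vectors on both sides. Their $D$-transform equation is the model for equations (3) and (5) below, and LLY build on their argument.

**Growing rank.** Huang (2018) reached rank $o(n)$ for Hermitian models. We borrow from him the idea of counting outliers by inertia and monotonicity. Liu et al. (2025) allow deterministic signals of rank $O(n^{1/3})$ over a common covariance, with separated spikes.

The closest result is that of Shmalo (2026). He locates outliers of rectangular matrices at rank $o(n)$ when the noise resolvent is asymptotically scalar on the signal subspace. He verifies this for Haar frames on both sides, for bi-invariant noise, and for independent entries with a log-Sobolev inequality. His rates hold at a fixed distance from the bulk. The scalar hypothesis fails in general for heterogeneous classes, and Theorems 3.4–3.6 use neither it nor any distance from the bulk.

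**Nonasymptotic bounds.** For Gaussian $V$, Bandeira et al. (2024) approximate the spectrum, as a set, by that of a free model. When $k\le d$ their error is of order $\theta d^{-1/4}$ up to logarithms. Their result remains informative when $k$ is proportional to $d$, where ours does not, but it does not locate the $i$-th eigenvalue.

**Mixtures.** Benaych-Georges and Couillet (2016) and Couillet and Benaych-Georges (2016) study a fixed number of Gaussian classes with different covariances. Liu, Yu, Zhao and Zhou (2026) separate cluster spikes from factor spikes when both are finite in number and diverge.

## 2 Methodology

**Replacing the shifts by a reweighted Gram matrix.** The Gram matrix $\widetilde Y^\top\widetilde Y$ contains the cross term $Y^\top VB$, which is not small. Fix a level $z$. Projecting $V$ away from $O(k)$ suitable directions changes $\widetilde Y$ by only $O(\theta\sqrt{k/d})$. After this projection, an exact congruence removes the cross term and preserves the number of singular values above $z$. What remains is close to $Y^\top Y$ plus a scalar multiple of $B^\top B$.

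**Notation 1.** Let $u_1,\dots,u_d$ and $q_1,\dots,q_n$ be full bases of left and right singular vectors of $Y$. Inside a multiple eigenspace, the $q_j$ are chosen uniformly at random, independently of $V$. Set $\sigma_j=\tilde\sigma_j=0$ for $j>\min(d,n)$, and $\sigma_j=\infty$ for $j\le0$. We write $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue and $C$ for absolute constants. For $J\subset[d]$, define
$$\kappa_j(z)=\frac{z}{z^2-\sigma_j^2},\qquad \varphi_J(z)=\frac1d\sum_{j\in[d]\setminus J}\kappa_j(z),\qquad G_J(z)=\frac{Y^\top Y}{z}+\varphi_J(z)B^\top B-zI_n .$$
Each $\kappa_j$ decreases between its poles. Hence $G_J$ is strictly decreasing on every interval of $(0,\infty)$ that contains no $\sigma_j$ with $j\in[d]\setminus J$.

> **Algorithm 1 (Predicted singular value).** Input: $Y$, $B$ and $i\le\min(d,n)$.
>
> 1. **Window.** Take the interval $(\sigma_{i+k},\sigma_{i-k})$.
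> 2. **Deletion.** Take $J=\{j\in[d]:|j-i|<k\}$, so that $\varphi_J$ has no pole in the window.
> 3. **Crossing.** Output
> $$\sigma_i^*=\sup\{z\in(\sigma_{i+k},\sigma_{i-k}):\lambda_i(G_J(z))\ge0\},\tag{2}$$
> with $\sigma_i^*=\sigma_{i+k}$ if the set is empty.

When the crossing lies inside the window, $z=\sigma_i^*$ is the unique solution there of
$$z^2=\lambda_i\big(Y^\top Y+z\varphi_J(z)B^\top B\big).$$
It can be found by bisection and involves no tuning parameter.

**Knockoff means.** Nothing will be assumed about $Y$, so the observed matrix may take its place, with a knockoff shift as the perturbation and $k=1$. All inputs of Algorithm 1 are then known. Theorem 3.4 thus predicts the eigenvalues in the second PCA of LLY from the first PCA, on any data set.

## 3 Theoretical Results

The following assumption is in force throughout.

**Assumption 3.1 (Shift directions).** The vectors $v_a$ are independent, centered, have covariance $I_d/d$, and are independent of $(Y,B)$. There is $K\ge1$ such that, for all unit $y\in\mathbb R^k$, symmetric $N$ and $t>0$,
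$$\mathbb P\Big(\Big|\langle Vy,NVy\rangle-\frac{\operatorname{tr}N}{d}\Big|>\frac{K^2}{d}\big(\|N\|_F\sqrt t+\|N\|t\big)\Big)\le2e^{-t}.$$

Both cases in LLY are covered, with $K$ independent of $d$ and $k$: uniform directions on the sphere, and i.i.d. log-Sobolev entries. Indeed, log-Sobolev inequalities tensorize and imply Lipschitz concentration (Ledoux, 2001), and $V\mapsto Vy$ is 1-Lipschitz. Lipschitz concentration of a centered vector implies the displayed inequality (Adamczak, 2015). Independent sub-Gaussian entries are also covered (Rudelson and Vershynin, 2013).

### 3.1 Spiked Covariance with Many Classes

**Assumption 3.2.** We have $X=(I+P)^{1/2}Z$ and $d/n\to c\in(0,\infty)$. The matrix $Z$ is the $d\times n$ corner of an infinite i.i.d. array with mean zero, variance one and finite fourth moment. The matrices $P\succeq0$ and $B=\Theta W^\top$ are deterministic with bounded norms, and $\operatorname{tr}P=o(d)$.

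Labels independent of $Z$ are covered by conditioning. No bound is imposed on the rank of $P$ or on $k\le n$. Let $\beta_1\ge\beta_2\ge\cdots$ list the eigenvalues of $P$ together with the numbers $\theta_a^2$, with multiplicity. Put
$$g(\beta)=\begin{cases}(1+\beta)(1+c/\beta),&\beta>\sqrt c,\\(1+\sqrt c)^2,&\beta\le\sqrt c.\end{cases}$$

**Theorem 3.3 (Largest eigenvalues).** Let Assumption 3.2 hold.

(a) If $\sum_a\theta_a^2=o(d)$, then for every $m=o(n)$,
$$\max_{i\le m}|\tilde\lambda_i-g(\beta_i)|\to0\quad\text{almost surely}.$$

(b) In all cases, $\tilde\lambda_1\ge g(\beta_1)+d^{-1}\sum_a\theta_a^2-o_P(1)$.

Hence the conclusion of (a) holds if and only if $\sum_a\theta_a^2=o(d)$.

The sum $\sum_a\theta_a^2=\sum_a\pi_a\rho_a^2$ is the average squared shift per sample. Theorem 3.5 of LLY is part (a) with finitely many fixed spikes.

### 3.2 Arbitrary Data

In this subsection $Y$ is any $d\times n$ matrix and $B$ is any nonzero $k\times n$ matrix. They may be random and may depend on each other in any way.

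**Theorem 3.4 (All eigenvalues).** For every $i\le\min(d,n)$ and $t\ge1$, with probability at least $1-8e^{-t}$,
$$|\tilde\sigma_i-\sigma_i^*|\le40K^2\,\theta\sqrt{\frac{3k+t}{d}} .$$

The bound does not involve $n$, $\|Y\|$ or any gap. It applies equally to critical, coincident and diverging spikes, and to outliers below the bulk or between its components. Replacing $t$ by $t+\log d$ makes it simultaneous in $i$.

We next ask when the top of the spectrum splits into two lists.

**Notation 2.** Fix $0\le r<\min(d,n)$, the number of clean components regarded as spikes. Put $b=\sigma_{r+1}$ and $Q=[q_1,\dots,q_r]$. For $z>b$ let
$$\varphi(z)=\varphi_{[r]}(z),\qquad M(z)=\sum_{r<j\le n}\kappa_j(z)q_jq_j^\top .$$
The *mean spikes* are
$$\tau_a=\sup\{z>b:\varphi(z)\,\lambda_a(BM(z)B^\top)\ge1\},\qquad a\in[k],\tag{3}$$
with $\tau_a=b$ if the set is empty. They do not involve $\sigma_1,\dots,\sigma_r$. Let $\sigma_1^\circ\ge\dots\ge\sigma_{r+k}^\circ$ be the merged list $\sigma_1,\dots,\sigma_r,\tau_1,\dots,\tau_k$. The departure from spike independence is
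$$\mathcal E=\max_{i\le r+k}\big|\max(\tilde\sigma_i,b)-\sigma_i^\circ\big| .$$
By interlacing, no further singular value of $\widetilde Y$ exceeds $b$.

**Theorem 3.5 (Criterion for spike independence).** Let $t\ge1$ and suppose that $\delta:=K^2\sqrt{(k+r+t)/d}\le1$. With probability at least $1-Ce^{-t}$,
$$\frac{\|BQ\|_F^2}{C(r+k)(\sigma_1+\theta)}-\theta\delta\ \le\ \mathcal E\ \le\ C\big(\|BQ\|+\theta\delta\big).\tag{4}$$
In particular, suppose that $r$ and $k$ are fixed, $d\to\infty$ and $\sigma_1+\theta=O_P(1)$. Then $\mathcal E\to0$ in probability if and only if $\|BQ\|\to0$ in probability.

In model (1), let $\bar x_a$ be the average of the clean samples in class $a$. For $\sigma_j>0$,
$$(BQ)_{aj}=\theta_a\sqrt{\pi_a}\,\langle u_j,\bar x_a\rangle/\sigma_j .$$
So the criterion asks that the weighted class averages of the first $r$ principal scores vanish.

### 3.3 Heterogeneous Classes

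We return to $B=\Theta W^\top$ and put $n_{\min}=\min_an_a$. Each class has its own transform and its own predicted spike:
$$\psi_a(z)=\frac1{n_a}\sum_{l\in\mathcal C_a}M(z)_{ll},\qquad\hat\tau_a=\sup\{z>b:\theta_a^2\varphi(z)\psi_a(z)\ge1\}.\tag{5}$$
Again $\hat\tau_a=b$ if the set is empty. Let $\hat\tau_{(1)}\ge\dots\ge\hat\tau_{(k)}$ be the sorted values.

**Theorem 3.6 (Symmetric mixtures).** Suppose that, given $B$, the columns of $X$ are independent and each has the same law as its negative. Let $t\ge1$, $p=t+\log n$ and $\eta=\sqrt{p(p+r)/n_{\min}}$. With probability at least $1-Ce^{-t}$,
$$\|BQ\|+\max_a|\tau_a-\hat\tau_{(a)}|\le C\theta\eta .$$
Consequently, if $\delta\le1$, then $\mathcal E\le C\theta(\delta+\eta)$ with probability at least $1-Ce^{-t}$. The same holds when $\hat\tau_a$ replaces $\tau_a$ in the definition of $\mathcal E$.

This covers Gaussian mixtures with unrelated covariances, and elliptical mixtures with class-dependent radial laws, including laws with no finite moments. For bounded $r$ and $\theta$, $d\asymp n$ and $n_{\min}\asymp n/k$, the error vanishes when $k=o(n/\log^2n)$.

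The overlap in Theorem 3.5 also governs the eigenvectors. The next statement follows from the classical residual arguments of Kato (1949) and Davis and Kahan (1970).

**Proposition 3.7 (Eigenspace invariance).** Let $(\sigma,u,q)$ be a singular triple of $Y$, chosen independently of $V$. Put $\varrho^2=\|B\|_F^2/d+\|Bq\|^2$, and let $\omega\ge1$ and $2\omega\varrho\le\Delta\le\sigma$. The following holds with probability at least $1-2/\omega^2$. If $\widetilde Y$ has at most one singular value in $(\sigma-\Delta,\sigma+\Delta)$, counted with multiplicity, then it has exactly one. This value $\tilde\sigma$ and its suitably signed left singular vector $\tilde u$ satisfy
$$\|\tilde u-u\|\le\frac{2\omega\varrho}{\Delta},\qquad|\tilde\sigma-\sigma|\le\frac{2\omega\|Bq\|}{\sqrt d}+\frac{2\omega^2\varrho^2}{\Delta}.$$

In a symmetric mixture, sign invariance gives $\mathbb E\|Bq_j\|^2\le\theta^2/n_{\min}$. Suppose that $r$, $k$ and $\theta$ are bounded and that $n_{\min}\asymp d\asymp n$. Theorem 3.6 then supplies the gap for any clean spike that is separated from $b$ and from the rest of the merged list. Such a spike moves by only $O_P(n^{-1})$, well below the tolerance of order $n^{-1/2}$ used in LLY.

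## 4 Examples

We report no simulations. All three examples are analytic.

**Example 4.1 (The rate in Theorem 3.4 is attained).** Let $Y=0$, $\Theta=\theta I_k$ with $2\le k\le d$, and let $V$ have i.i.d. $\mathcal N(0,1/d)$ entries. For $i\le k$ we have $\tilde\sigma_i=\theta\sigma_i(V)$, while (2) gives $|\sigma_i^*-\theta|\le2\theta k/d$. Also
$$\|V^\top V-I\|^2\ge\sum_{a\ge2}\langle v_1,v_a\rangle^2,$$
and the right side is distributed as $\|v_1\|^2\chi^2_{k-1}/d$. So, if $k/d$ is below a small absolute constant, then $\max_{i\le k}|\tilde\sigma_i-\sigma_i^*|\ge\theta\sqrt{k/d}/C$ with probability at least $1/2$.

**Example 4.2 (The position of a class matters).** Let $Y=[\,I_d\ \ 0\,]$, $n=2d$, $k=1$ and $r=0$, so that $\varphi(z)=z/(z^2-1)$. If the class lies in the first $d$ columns, (3) gives $\tau_1=(\theta+\sqrt{\theta^2+4})/2$. If it lies in the last $d$ columns, then $\tau_1=\sqrt{1+\theta^2}$. The singular values of $Y$ and of $B$ are the same in the two cases, but the outliers differ.

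**Example 4.3 (Centering cannot replace symmetry).** Let $d=n$ be even, and take i.i.d. columns
$$x_j=\big(h\xi_j,\ \mathbf 1\{\xi_j=1\}z_j^\top\big)^\top .$$
Here $\xi_j$ is a fair sign, $z_j\sim\mathcal N(0,I_{d-1})$ is independent of it, and $h$ is a large constant. The columns are centered, and the spectral distribution has a compactly supported limit. Shift a fixed half of the sample with $\theta=1$, and let $r=1$ and $w=w_1$.

We have $Y^\top Y=h^2ee^\top+N$, where $e=\xi/\sqrt n$ and $N$ is the Gram matrix of the Gaussian parts divided by $n$. With probability tending to one, $\|N\|\le5$. On this event $\sigma_1^2=h^2+O(1)$ and, up to sign, $\|q_1-e\|=O(h^{-2})$. The law of large numbers gives $\langle w,e\rangle\to0$ and
$$\langle w,Ne\rangle=\sum_{j:\xi_j=1}w(j)e(j)+o_P(1)\to\sqrt2/4 .$$
The eigenvector equation now yields
$$\sigma_1^2\langle w,q_1\rangle=h^2\langle w,e\rangle\langle e,q_1\rangle+\langle w,Nq_1\rangle=\sqrt2/4+O(h^{-2})+o_P(1).$$
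Thus $\|BQ\|$ stays away from zero, and spike independence fails by (4).

Moreover,
$$(\widetilde Y\widetilde Y^\top-\sigma_1^2)u_1=\sigma_1VBq_1+\widetilde YB^\top V^\top u_1 .$$
The last term is $O_P(n^{-1/2})$, and the first does not vanish. So the invariance statement for general data in LLY (Theorem 3.11) needs a further hypothesis, such as a bound on $\|Bq\|$.

## 5 Conclusion

Isotropic mean shifts act on any sample spectrum through the single matrix function $G_J$. They decouple from the leading components exactly when the labels are asymptotically orthogonal to the leading scores. In symmetric mixtures, differences in covariance or tails relocate the mean spikes but preserve this decoupling. Asymmetry can destroy it.

Our results describe the effect of the shifts relative to the unshifted mixture. They do not remove contamination of the covariance itself, and they require shift directions that are isotropic and independent of the data.

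## A Proof of Theorem 3.4

We condition on $Y$, its singular vectors and $B$. The following proposition is also used in Appendices B and D. The ordering of the pairs $(\sigma_j,u_j)$ plays no role in it.

**Proposition A.1.** Let $\|B\|\le\theta$ and $J\subset[d]$. Let $0\le\alpha<\alpha'\le\infty$ be such that $(\alpha,\alpha')$ contains no $\sigma_j$ with $j\in[d]\setminus J$. For $i\in[n]$ put
$$\zeta_i=\sup\{z\in(\alpha,\alpha'):\lambda_i(G_J(z))\ge0\},$$
with $\zeta_i=\alpha$ if the set is empty. Let $\bar\sigma_i$ be the point of $[\alpha,\alpha']$ nearest to $\tilde\sigma_i$. For $t\ge1$, with probability at least $1-8e^{-t}$,
$$|\bar\sigma_i-\zeta_i|\le40K^2\theta\sqrt{(k+|J|+t)/d}.$$

*Proof.* Dividing $Y$ and $B$ by $\theta$, we may take $\theta=1$. Write $G=G_J$, $\varphi=\varphi_J$ and
$$\delta=K^2\sqrt{(k+|J|+t)/d},\qquad s=10\delta .$$
Sums over $j$ run over $[d]\setminus J$. Since $\kappa_j(z)=\frac12\big[(z-\sigma_j)^{-1}+(z+\sigma_j)^{-1}\big]$,
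$$-\kappa_j'(z)=\tfrac12\big[(z-\sigma_j)^{-2}+(z+\sigma_j)^{-2}\big]\ge\kappa_j(z)^2.\tag{6}$$
Put $\chi=-\varphi'$. Fix $z$ with $\alpha\le z-2s$ and $z+2s\le\alpha'$. Then $|z\pm\sigma_j|\ge2s$ for $j\notin J$. Hence
$$|\kappa_j(z)|\le\frac1{2s},\qquad-\kappa_j'(x)\ge-\tfrac49\kappa_j'(z)\quad\text{for }|x-z|\le s.\tag{7}$$

*Step 1: an exact congruence.* Let $R=\sum_j\kappa_j(z)u_ju_j^\top$. Let $\Pi$ be the orthogonal projection onto the complement of
$$\operatorname{span}\{u_j:j\in J\}+\operatorname{range}(RYB^\top).$$
It is deterministic, and $I-\Pi$ has rank at most $|J|+k\le d\delta^2$. Put $E=\Pi VB$. By construction,
$$EY^\top RE=0,\qquad(z^2-YY^\top)RE=zE .$$
The first identity shows that $Y^\top RE$ has square zero, so $T=I+Y^\top RE/z$ is invertible. The two identities together give $(Y+E)T=Y+zRE$. Therefore
$$\begin{aligned}T^\top\big[(Y+E)^\top(Y+E)-z^2\big]T&=(Y+zRE)^\top(Y+zRE)-(z+Y^\top RE)^\top(z+Y^\top RE)\\&=Y^\top Y-z^2+E^\top R(z^2-YY^\top)RE\\&=Y^\top Y-z^2+zE^\top RE .\end{aligned}$$
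The last matrix equals $z\widehat G$, where
$$\widehat G=G(z)+B^\top\big(V^\top\Pi R\Pi V-\varphi(z)I_k\big)B .$$
By Sylvester's law of inertia, $\sigma_i(Y+E)-z$ and $\lambda_i(\widehat G)$ have the same sign.

*Step 2: concentration.* By (6) and (7),
$$\|\Pi R\Pi\|_F^2\le d\chi(z),\qquad\|\Pi R\Pi\|\le\frac1{2s},\qquad\Big|\frac{\operatorname{tr}\Pi R\Pi}{d}-\varphi(z)\Big|\le\frac{\delta^2}{2s}.$$
Apply Lemma F.1 to $I-\Pi$ and to $\Pi R\Pi$. With probability at least $1-4e^{-t}$, we get $\|(I-\Pi)V\|^2\le13\delta^2$ and
$$\|V^\top\Pi R\Pi V-\varphi(z)I_k\|\le6\delta\sqrt{\chi(z)}+\frac{7\delta^2}{2s}\le4\delta(1+\chi(z)).$$
Since $B^\top B\preceq I$, on this event
$$\|\widetilde Y-(Y+E)\|\le s,\qquad\pm(\widehat G-G(z))\preceq4\delta\big(I+\chi(z)B^\top B\big).$$

*Step 3: absorbing the error into the level.* By (7), for $|x-z|\le s$,
$$-G'(x)=Y^\top Y/x^2+\chi(x)B^\top B+I\succeq\tfrac49\big(I+\chi(z)B^\top B\big).$$
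As $\frac49s>4\delta$, integration gives $G(z+s)\preceq\widehat G\preceq G(z-s)$. By Step 1 and Weyl's inequality,
$$\lambda_i(G(z-s))\le0\ \Rightarrow\ \tilde\sigma_i\le z+s,\qquad\lambda_i(G(z+s))\ge0\ \Rightarrow\ \tilde\sigma_i\ge z-s.\tag{8}$$

*Step 4: choice of levels.* If $\zeta_i+4s>\alpha'$, then $\bar\sigma_i\le\zeta_i+4s$ trivially. Otherwise take $z=\zeta_i+2s$. The first implication in (8) gives $\tilde\sigma_i\le\zeta_i+3s$.

If $\zeta_i-4s<\alpha$, then $\bar\sigma_i\ge\zeta_i-4s$ trivially. Otherwise take $z=\zeta_i-2s$. By monotonicity the second implication applies, and it gives $\tilde\sigma_i\ge\zeta_i-3s$.

At most two deterministic levels are used. So $|\bar\sigma_i-\zeta_i|\le4s$ with probability at least $1-8e^{-t}$. ∎

*Proof of Theorem 3.4.* Since $VB$ has rank at most $k$, we have $\sigma_{i+k}\le\tilde\sigma_i\le\sigma_{i-k}$. If the endpoints coincide, then $\tilde\sigma_i=\sigma_i^*$. Otherwise apply Proposition A.1 to the window and the set $J$ of Algorithm 1, for which $|J|<2k$ and $\bar\sigma_i=\tilde\sigma_i$. ∎

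## B Proof of Theorem 3.5

Condition as before and take $\theta=1$. Let $U_r=[u_1,\dots,u_r]$. Lemma F.1 gives, with probability at least $1-4e^{-t}$,
$$\|V^\top V-I\|\le12\delta,\qquad\|U_r^\top V\|\le4\delta.\tag{9}$$
On $(b,\infty)$, both $\varphi$ and $M$ are nonnegative, decreasing and bounded by $1/(z-b)$. In particular $\tau_a\le b+1$.

*Upper bound.* Put $B_0=B(I-QQ^\top)$ and $Y_0=Y+VB_0$. For $z>b$, the matrix $G_{[r]}(z)$ of the pair $(Y,B_0)$ is block diagonal.

- On the range of $Q$, its eigenvalues are $\sigma_j^2/z-z$ for $j\le r$.
- On the complement, it equals $\varphi B_0^\top B_0-M^{-1}$. This is congruent to $\varphi M^{1/2}B^\top BM^{1/2}-I$, which has exactly $\#\{a:\tau_a\ge z\}$ nonnegative eigenvalues.

The crossing points of Proposition A.1 on $(b,\infty)$ are therefore the numbers $\sigma_i^\circ$. Apply the proposition to each $i\le r+k$, with $t+\log(r+k)$ in place of $t$. With probability at least $1-8e^{-t}$,
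$$\max_{i\le r+k}|\max(\sigma_i(Y_0),b)-\sigma_i^\circ|\le C\delta .$$
(For indices above $n$, both terms equal $b$.) By (9), $\|\widetilde Y-Y_0\|\le C\|BQ\|$. This proves the upper bound in (4).

*Lower bound.* Put $Y_1=\widetilde Y(I-QQ^\top)=Y(I-QQ^\top)+VB_0$. Repeat the argument for the pair $(Y(I-QQ^\top),B_0)$, deleting the same vectors $u_1,\dots,u_r$. The first block becomes $-zI$ and the second is unchanged. So, with probability at least $1-8e^{-t}$,
$$\max_{a\le k}|\max(\sigma_a(Y_1),b)-\tau_a|\le C\delta.\tag{10}$$

Let $f(x)=\max(x-b^2,0)$. Since $f$ is convex, deleting the off-diagonal blocks of a symmetric matrix does not increase $\operatorname{tr}f$. Hence
$$\operatorname{tr}f(\widetilde Y^\top\widetilde Y)\ge\|\widetilde YQ\|_F^2-rb^2+\operatorname{tr}f(Y_1^\top Y_1).$$
We have $\widetilde Yq_j=\sigma_ju_j+VBq_j$. So (9) and (10) give
$$\|\widetilde YQ\|_F^2\ge\sum_{j\le r}\sigma_j^2+\|BQ\|_F^2-Cr(\sigma_1+1)\delta,$$
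$$\operatorname{tr}f(Y_1^\top Y_1)\ge\sum_a(\tau_a^2-b^2)-Ck(\sigma_1+1)\delta .$$
On the other hand, $\tilde\sigma_{r+k+1}\le b$ and $\tilde\sigma_1\le\sigma_1+C$. Therefore
$$\operatorname{tr}f(\widetilde Y^\top\widetilde Y)\le\sum_{i\le r+k}\big((\sigma_i^\circ)^2-b^2\big)+C(r+k)(\sigma_1+1)\mathcal E .$$
The sums over the merged list cancel, leaving $\|BQ\|_F^2\le C(r+k)(\sigma_1+1)(\mathcal E+\delta)$. This is the lower bound in (4). The last assertion follows by taking $t=\sqrt d$. ∎

## C Proof of Theorem 3.6

Condition on $B$ and take $\theta=1$. By symmetry we may write $Y=Y'S$ and $q_j=Sq_j'$. Here $(Y',(q'_j))$ is a copy of $(Y,(q_j))$, and $S=\operatorname{diag}(\varepsilon_l)$ consists of independent fair signs. Condition on the copy. Then $b$, $\varphi$, $\psi_a$ and $\hat\tau_a$ are deterministic, while $Q=SQ'$ and $M=SM'S$. Let $e_l$ denote the coordinate vectors of $\mathbb R^n$.

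By Fact F.2, a sign series with variance parameter $v$ and both dimensions at most $n$ has norm at most $\sqrt{6pv}$, except with probability $2e^{-t}/n^2$. We use this bound repeatedly.

*Step 1: the overlap.* The series $W^\top Q=\sum_l\varepsilon_l(W^\top e_l)(e_l^\top Q')$ has $v\le r/n_{\min}$. Thus $\|BQ\|\le\sqrt6\,\eta$.

*Step 2: the class matrix is nearly diagonal.* Fix $z\ge b+2\eta$, so that $\|M'(z)\|\le\sqrt{n_{\min}}$. Put $\chi_a=-\psi_a'$. By (6),
$$\frac1{n_a}\sum_{l\in\mathcal C_a}\|M'e_l\|^2\le\chi_a(z).\tag{11}$$
Let $\Omega=\operatorname{diag}\big(\sqrt{1+\chi_a(z)}\big)$ and $\Psi=\operatorname{diag}(\psi_a(z))$. We claim that, for an absolute constant $C_1$ and except with probability $Ce^{-t}/n$,
$$\|\Omega^{-1}(W^\top MW-\Psi)\Omega^{-1}\|\le C_1\eta.\tag{12}$$

Let $N$ be the off-diagonal part of $M'$. Since $M'\succeq0$, we have $\|N\|\le\|M'\|$. Put $y_l=\Omega^{-1}W^\top e_l$. Each $y_l$ has at most one nonzero coordinate, so (11) gives
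$$\|y_l\|^2\le1/n_{\min},\qquad\sum_l\|Ne_l\|^2y_ly_l^\top\preceq I.\tag{13}$$
The matrix in (12) is $\sum_{l\ne m}\varepsilon_l\varepsilon_mN_{lm}y_ly_m^\top$. By Fact F.3 it suffices to bound
$$\sum_l\varepsilon_ly_lh_l^\top,\qquad h_l=\sum_m\varepsilon_m'N_{lm}y_m,$$
where $\varepsilon'$ is an independent sequence of signs.

The series $h_l$ has $v\le\|Ne_l\|^2/n_{\min}$. The matrix with rows $h_l^\top$ is $\sum_m\varepsilon'_m(Ne_m)y_m^\top$, and by (13) it has $v\le\max(\|N\|^2/n_{\min},1)=1$. So, except with probability $Ce^{-t}/n$,
$$\|h_l\|^2\le\frac{6p\|Ne_l\|^2}{n_{\min}}\ \text{ for all }l,\qquad\Big\|\sum_lh_lh_l^\top\Big\|\le6p .$$
Given such an $\varepsilon'$, (13) shows that $\sum_l\varepsilon_ly_lh_l^\top$ has $v\le6p/n_{\min}$. Its norm is then at most $6p/\sqrt{n_{\min}}\le6\eta$, except with probability $2e^{-t}/n^2$. This proves (12).

*Step 3: comparing the roots.* For $x>b$ let $f_a(x)=\psi_a(x)-1/(\theta_a^2\varphi(x))$. Then $f_a(x)\ge0$ exactly when $x\le\hat\tau_a$. By (6) and the Cauchy–Schwarz inequality, $-\varphi'\ge\varphi^2$. Since $\theta_a\le1$, it follows that $-f_a'\ge1+\chi_a$.

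Put $s=\max(1,3C_1)\eta$ and let $z\ge b+2s$. As in (7), $\chi_a(x)\ge\frac49\chi_a(z)$ for $|x-z|\le s$. So (12) implies
$$\operatorname{diag}\big(f_a(z+s)\big)\preceq W^\top M(z)W-\Theta^{-2}/\varphi(z)\preceq\operatorname{diag}\big(f_a(z-s)\big).$$
The middle matrix is congruent to $\varphi BMB^\top-I$. Counting nonnegative eigenvalues gives
$$\#\{a:\hat\tau_a\ge z+s\}\le\#\{a:\tau_a\ge z\}\le\#\{a:\hat\tau_a\ge z-s\}.$$
The level $z=\hat\tau_{(a)}+2s$ gives $\tau_a\le\hat\tau_{(a)}+2s$. If $\hat\tau_{(a)}\ge b+3s$, the level $z=\hat\tau_{(a)}-s$ gives $\tau_a\ge\hat\tau_{(a)}-s$. Otherwise $\tau_a\ge b>\hat\tau_{(a)}-3s$.

A union bound over at most $2k\le2n$ levels proves the first assertion. The others follow from (4), because sorting is 1-Lipschitz in the maximum norm. ∎

## D Proof of Theorem 3.3

*Step 1: reduction to ranks $o(n)$.* Under the hypothesis of (a), choose $\epsilon_n\to0$ with $\operatorname{tr}P+\sum_a\theta_a^2=o(n\epsilon_n^2)$. Delete the eigenvalues of $P$ that are at most $\epsilon_n^2$. Delete also the shifts with $\theta_a\le\epsilon_n$, keeping the strongest shift in any case.

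Almost surely $\|Z\|/\sqrt n$ and $\|V\|$ are bounded, by Fact F.4, Lemma F.1 and the Borel–Cantelli lemma. So $\widetilde Y$ changes by $o(1)$ in norm. The numbers $g(\beta_i)$ are unchanged for large $n$. We may thus assume $k=o(n)$ and $P=ULU^\top$, where $U$ has $r=o(n)$ orthonormal columns and $L$ is diagonal.

*Step 2: reduction to bounded entries.* Truncate the entries of $Z$ at a fixed level and standardize them, obtaining $Z'$. By Fact F.4, $\|Z-Z'\|/\sqrt n$ has an almost sure limit, and this limit tends to zero as the level grows. By Weyl's inequality it suffices to prove (a) for bounded entries.

*Step 3: isotropy on a subspace.* This step follows the concentration and net argument of Shmalo (2026), with convexity in place of his log-Sobolev hypothesis. Fix $z>1+\sqrt c$ and take $H$, $\mathcal R$ and $\mathcal R_c$ from Fact F.5. Put $\nu=2/(z-1-\sqrt c)$. For a unit vector $x$, let
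$$F_x(Z)=\max_{\|y\|\le\nu}\{2\langle x,y\rangle-\langle y,(z-H)y\rangle\}.$$
This function of $Z$ is convex and $\nu^2/\sqrt n$-Lipschitz. It equals $\langle x,\mathcal Rx\rangle$ when $\|H\|\le z-1/\nu$, which holds almost surely for large $n$.

Fact F.5 applies to every sequence of unit vectors. Hence the median of $F_x$ is $\langle x,\mathcal R_cx\rangle+o(1)$, uniformly in $x$. By Fact F.6, a fixed deviation from the median has probability exponentially small in $n$. The unit sphere of $\operatorname{range}(U)\oplus\operatorname{range}(W)$ has a $1/4$-net with at most $9^{r+k}=e^{o(n)}$ points. So the compression of $\mathcal R-\mathcal R_c$ to this subspace tends to zero in norm, almost surely.

*Step 4: the crossing points.* Take $J=[r]$ and the interval $(b,\infty)$ with $b=\sigma_{r+1}$. The matrix $Y^\top Y-Z^\top Z/n$ is positive semidefinite of rank at most $r$. By interlacing, Fact F.4 and the Marchenko–Pastur law, almost surely
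$$b\to1+\sqrt c,\qquad\varphi_J(z)\to\varphi_c(z),\qquad\liminf\sigma_{m+k}\ge1+\sqrt c .$$
We have $zG_J(z)=Z^\top Z/n-z^2+\Gamma\Gamma^\top$, where
$$\Gamma=\big[\,Z^\top UL^{1/2}/\sqrt n,\ \ \sqrt{z\varphi_J}\,W\Theta\,\big].$$
So, for large $n$, $\zeta_i\ge z$ exactly when at least $i$ eigenvalues of the following matrix are at least one:
$$\Gamma^\top(z^2-Z^\top Z/n)^{-1}\Gamma=\begin{pmatrix}L^{1/2}(zU^\top\mathcal R_{11}U-I)L^{1/2}&\sqrt{z\varphi_J}\,L^{1/2}U^\top\mathcal R_{12}W\Theta\\ \sqrt{z\varphi_J}\,\Theta W^\top\mathcal R_{21}UL^{1/2}&\varphi_J\,\Theta W^\top\mathcal R_{22}W\Theta\end{pmatrix}.$$
By Step 3 and (14), this matrix equals $\operatorname{diag}(L,\Theta^2)/g^{-1}(z^2)+o(1)$ in norm. Apply this on a finite grid of levels $z$, and then let the mesh tend to zero. Since also $\zeta_i\ge b$, we obtain
$$\max_{i\le m}\big|\zeta_i-\sqrt{g(\beta_i)}\big|\to0\quad\text{almost surely}.$$

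Now use Proposition A.1 conditionally on $Z$, with $t=3\log n$. A union bound and the Borel–Cantelli lemma give $\max_{i\le m}|\max(\tilde\sigma_i,b)-\zeta_i|\to0$ almost surely. Finally $\tilde\sigma_m\ge\sigma_{m+k}\ge b-o(1)$, so the maximum with $b$ can be dropped. This proves (a).

*Step 5: necessity.* Return to the original model, and let class 1 be the strongest. Let $(\sigma',u,q)$ be a leading singular triple of $Y+\theta_1v_1w_1^\top$. By (a), $\sigma'^2=g(\beta_1)+o(1)$. Since the $w_a$ are orthonormal,
$$\tilde\lambda_1\ge\|\widetilde Y^\top u\|^2=\sigma'^2+2\sigma'\sum_{a\ge2}\theta_a\langle u,v_a\rangle\langle w_a,q\rangle+\sum_{a\ge2}\theta_a^2\langle u,v_a\rangle^2 .$$
Condition on $(Y,v_1)$. The first sum has second moment at most $\theta^2/d$. The second sum has mean $d^{-1}\sum_{a\ge2}\theta_a^2$. Its variance is $O(k/d^2)$, because Assumption 3.1 with $N=uu^\top$ gives $\mathbb E\langle u,v_a\rangle^4=O(d^{-2})$. As $k\le n$ and $\theta_1^2/d\to0$, part (b) follows. ∎

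## E Proof of Proposition 3.7

Let $\widetilde H=\begin{pmatrix}0&\widetilde Y\\\widetilde Y^\top&0\end{pmatrix}$ and $x=(u,q)/\sqrt2$. The residual is
$$e=(\widetilde H-\sigma)x=(VBq,\ B^\top V^\top u)/\sqrt2 .$$
Averaging over $V$ gives $\mathbb E\|e\|^2=\varrho^2/2$ and $\mathbb E\langle x,e\rangle^2=\|Bq\|^2/d$. By Markov's inequality, with probability at least $1-2/\omega^2$,
$$\|e\|\le\omega\varrho\le\Delta/2,\qquad|\langle x,e\rangle|\le\omega\|Bq\|/\sqrt d .$$
The first bound puts an eigenvalue $\tilde\sigma$ of $\widetilde H$ in the window, and by hypothesis it is the only one. Let $\tilde x$ be its unit eigenvector, and write $x=a\tilde x+y$ with $a\ge0$ and $y\perp\tilde x$. Then $\|y\|\le\|e\|/\Delta\le1/2$, and
$$\|u-\tilde u\|\le\sqrt2\,\|x-\tilde x\|\le2\|y\|.$$
The eigenvalue bound follows from $\langle x,e\rangle=a^2(\tilde\sigma-\sigma)+\langle y,e\rangle$ and $a^2\ge3/4$. ∎

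## F Mathematical Tools

**Lemma F.1.** Let $N$ be deterministic and symmetric, let $t\ge1$, and let $\delta\ge K^2\sqrt{(k+t)/d}$. With probability at least $1-2e^{-t}$,
$$\Big\|V^\top NV-\frac{\operatorname{tr}N}{d}I_k\Big\|\le6\Big(\frac{\delta\|N\|_F}{\sqrt d}+\delta^2\|N\|\Big).$$

*Proof.* Take a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k\le e^{3k}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. Apply Assumption 3.1 at each point, with $3k+t$ in place of $t$. ∎

The remaining tools are quoted from the literature.

**Fact F.2** (Tropp, 2012). Let $A_l$ be fixed $d_1\times d_2$ matrices and let $\varepsilon_l$ be independent fair signs. Put $v=\max\big(\|\sum A_lA_l^\top\|,\|\sum A_l^\top A_l\|\big)$. Then
$$\mathbb P\Big(\Big\|\sum\varepsilon_lA_l\Big\|>x\Big)\le(d_1+d_2)e^{-x^2/(2v)}.$$

**Fact F.3** (de la Peña and Montgomery-Smith, 1995). For fixed matrices $A_{lm}$ and independent sequences of fair signs $\varepsilon,\varepsilon'$,
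$$\mathbb P\Big(\Big\|\sum_{l\ne m}\varepsilon_l\varepsilon_mA_{lm}\Big\|>x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{l\ne m}\varepsilon_l\varepsilon_m'A_{lm}\Big\|>x\Big).$$

**Fact F.4** (Yin, Bai and Krishnaiah, 1988). Let $Z$ be the $d\times n$ corner of a centered i.i.d. array with variance $v$ and finite fourth moment, and let $d/n\to c$. Then $\|Z\|/\sqrt n\to\sqrt v\,(1+\sqrt c)$ almost surely.

**Fact F.5** (Knowles and Yin, 2017; the block law (1.5) and Section 3, for identity covariance and outside the spectrum). Let $Z$ be as in Assumption 3.2, with bounded entries, and fix $z>1+\sqrt c$. Let $\mu_c$ be the Marchenko–Pastur law, and put
$$\varphi_c=\int\frac{z\,d\mu_c(x)}{z^2-x},\qquad\psi_c=c\varphi_c+\frac{1-c}{z},$$
$$H=\frac1{\sqrt n}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad\mathcal R=(z-H)^{-1},\qquad\mathcal R_c=\operatorname{diag}(\varphi_cI_d,\psi_cI_n).$$
Then $\langle x_n,(\mathcal R-\mathcal R_c)x_n\rangle\to0$ in probability for any deterministic unit vectors $x_n$.

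With $g^{-1}$ the inverse of $g$ on $(\sqrt c,\infty)$, the Marchenko–Pastur equation takes the form
$$z\varphi_c-1=\varphi_c\psi_c=1/g^{-1}(z^2).\tag{14}$$

**Fact F.6** (Talagrand's inequality; see Ledoux, 2001). Let $F$ be a convex 1-Lipschitz function of independent variables with values in $[-h,h]$. Then
$$\mathbb P(|F-\operatorname{Med}F|>x)\le4e^{-x^2/(16h^2)}.$$
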